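# The Sample Complexity of Private PCA with a Sparse Covariance and a Sparse Eigenvector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider differentially private (DP) estimation of the leading eigenvector of a $d\times d$ covariance matrix with at most $k$ nonzero entries per row, when the eigenvector has at most $s$ nonzero entries. For $s=k$, Kumar, Pandey, Sarkar and Tian showed that $\widetilde O(k^4/(\alpha^2\epsilon^3))$ samples suffice, where $\alpha$ is the normalized eigengap times the target angular error. We determine the sample complexity under approximate DP for all $k$ and $s$ above a universal constant. Up to logarithmic factors, it is
$$\min\Big\{\frac{s}{\alpha^2}+\frac{s}{\alpha\epsilon},\ \ \frac{k^2}{\alpha^2}+\frac{\sqrt{ks}}{\alpha\epsilon}\Big\}.$$
A polynomial-time algorithm attains this bound whenever $s\ge k^2$. Thus a sparse covariance makes the cost of privacy sublinear in the sparsity of the eigenvector. Our lower bound shows that this saving appears only once there are enough samples to detect individual covariance entries.

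## 1 Introduction

Sparsity allows principal component analysis (PCA) to succeed with far fewer samples than dimensions. Without privacy, either of two assumptions is enough. About $k^2\log d$ samples suffice if the covariance has $k$ nonzero entries per row [BL08], and about $s\log d$ suffice if the leading eigenvector has $s$ nonzero entries [VL13].

Kumar, Pandey, Sarkar and Tian [KPST26] showed that privacy changes this picture. Under pure DP, a sparse covariance alone does not prevent a sample complexity linear in $d$. Their main theorem removes the polynomial dependence on $d$ under approximate DP by imposing both assumptions with $s=k$. It uses $\widetilde O(k^4/\epsilon^3)$ samples at constant accuracy and eigengap.

The condition $s=k$ is restrictive, since a principal component can involve many more variables than any one variable is correlated with. It also hides which assumption is responsible for which part of the cost. We therefore ask:

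*How many samples does private PCA need, as a joint function of the row sparsity $k$ and the eigenvector sparsity $s$?*

### 1.1 Our results

A matrix is *$k$-RCS* if each of its rows and columns has at most $k$ nonzero entries.

**Model 1 (Doubly sparse PCA).** Fix $k,s\in[d]$, $g\in(0,1]$ and $\sigma>0$. We observe i.i.d. samples $x_1,\dots,x_n\in\mathbb R^d$ with $\mathbb E e^{\langle u,x\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. Their covariance $\Sigma$ is $k$-RCS and satisfies $\lambda_1(\Sigma)-\lambda_2(\Sigma)\ge g\sigma^2$. Its unit leading eigenvector $v$ has at most $s$ nonzero entries.

**Problem 1.** Given $\epsilon\in(0,1]$ and $\delta,\Delta,\beta\in(0,1)$, design an $(\epsilon,\delta)$-DP algorithm whose output $\hat v$ has $\sin^2\angle(\hat v,v)\le\Delta$ with probability at least $1-\beta$.

The two models of [KPST26] are the cases $s=k$ and $s=d$, with $g=\gamma\lambda_1(\Sigma)/\sigma^2$ in their notation. Throughout, we write
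$$\alpha:=g\sqrt\Delta,\qquad N^\star:=\min\Big\{\frac{s}{\alpha^2}+\frac{s}{\alpha\epsilon},\ \frac{k^2}{\alpha^2}+\frac{\sqrt{ks}}{\alpha\epsilon}\Big\}.$$

**Table 1.** Sample complexity for $k\le s$ and constant $g,\Delta,\beta$, without logarithmic factors.

| | This paper | Earlier work |
|---|---|---|
| Upper bound, polynomial time | $k^2+(\sqrt{ks}+ks^{1/4})/\epsilon$ (Thm. 1) | $s^4/\epsilon^3$ [KPST26]; $k^2+k\sqrt d/\epsilon$ [Zha26] |
| Upper bound, any time | $\min\{s/\epsilon,\ k^2+\sqrt{ks}/\epsilon\}$ (Thm. 2) | $s^2/\epsilon$ [KPST26] |
| Lower bound | $\min\{s/\epsilon,\ k^2+\sqrt{ks}/\epsilon\}$ (Thm. 3) | $d/\epsilon$ for $s=d$, pure DP only [KPST26] |

**Upper bounds.** Theorem 1 gives a polynomial-time algorithm that uses $\widetilde O(k^2/\alpha^2+(\sqrt{ks}+ks^{1/4})/(\alpha\epsilon))$ samples. At $s=k$ this improves the bound $\widetilde O(k^4/(\alpha^2\epsilon^3))$ of [KPST26, Theorem 3]. It also weakens the hypothesis: at constant $\alpha$ and $\epsilon$, $\widetilde O(k^2)$ samples recover an eigenvector with as many as $k^3$ nonzero entries. For $s\ge k^2$ the bound is $\widetilde O(N^\star)$. Theorem 2 attains $\widetilde O(N^\star)$ for every $k$ and $s$, without a running-time guarantee.

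**Lower bound.** Theorem 3 shows that $\Omega(N^\star/\log s)$ samples are necessary, even for Gaussian data. It assumes $\delta\le\epsilon/s$, that $k,s$ exceed a universal constant, and that $g,\Delta$ are below universal constants.

When $\sqrt s\ll k\ll s$, the answer is not the non-private cost plus a multiple of $1/\epsilon$. For example, at constant $\alpha$ and $k=s^{3/5}$,
$$N^\star\asymp\begin{cases}s/\epsilon,&1\le1/\epsilon\le s^{1/5},\\ s^{6/5},&s^{1/5}\le1/\epsilon\le s^{2/5},\\ s^{4/5}/\epsilon,&s^{2/5}\le 1/\epsilon.\end{cases}$$
In the middle range the cost does not depend on $\epsilon$, yet it is polynomially larger than the non-private cost $s$. This plateau also occurs at $s=d$, the case left open in [KPST26].

### 1.2 Related work

**Private PCA and sparse estimation.** The closest work is [KPST26]. Zhang [Zha26] improved its covariance estimator to $\widetilde O(k^2/\alpha^2+k\sqrt d/(\alpha\epsilon))$ samples for operator-norm error $\alpha\sigma^2$, which gives the same bound for Problem 1. Without sparsity, the privacy cost of PCA is linear in $d$ [LKJO22, CXZ24]. For sparse means, [CNS26] obtain a privacy cost linear in the sparsity, in polynomial time and under pure DP, by privatizing a sketch and then decoding it.

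**Stability-based algorithms.** We use covariance thresholding [BL08] and propose-test-release [DL09], with a nested family of good datasets in the style of [BHS23]. Calibrating noise to influence functions appears in [AM21]. The new parts of our upper bounds are the two stable estimators in Sections 3.2 and 3.3. The first branch of $N^\star$ follows from standard tools: the exponential mechanism [MT07] and localization, as in [ALD21].

**Lower-bound techniques.** Our hard instance hides the support of each row, as in the non-private construction of [CZ12], and creates an eigengap with an expander, as in [KPST26]. We use fingerprinting [BUV14, DSSUV15] in its score form [CWZ23]. Applied with the support revealed, this method gives only the term $\sqrt{ks}/(\alpha\epsilon)$. The new step, which produces the plateau, is to average the score over the posterior distribution of the support.

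## 2 Preliminaries

**Notation.** By rescaling we take $\sigma=1$, so the samples are centered and $\Sigma\preceq I$. The letters $C,c$ denote positive universal constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\circ$ for the entrywise product. The vector $u_T$ agrees with $u$ on $T$ and vanishes elsewhere. We set $\operatorname{gap}(M)=\lambda_1(M)-\lambda_2(M)$. The map $\operatorname{clip}_\kappa$ projects onto $[-\kappa,\kappa]$, or onto the Frobenius ball of radius $\kappa$ for matrices. For a large constant $C_0$, put
$$L=\log\frac{4nd}{\beta\delta},\qquad R=C_0\sqrt L,\qquad \ell=\lceil 8L/\epsilon\rceil.$$

**Linear algebra and concentration.** A $k$-RCS matrix satisfies $\|M\|\le k\|M\|_{\max}$. Unit vectors satisfy $\|uu^\top-vv^\top\|_F=\sqrt2\sin\angle(u,v)$. By the Davis–Kahan theorem [YWS15], the sine of the angle between leading eigenvectors of symmetric $M,M'$ is at most $2\|M-M'\|/\operatorname{gap}(M)$.

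**Fact 1.** *If $n\ge\max\{k,L\}$, then with probability at least $1-\beta/4$:*

1. *$\|x_t\|_\infty\le R$ for all $t$;*
2. *$\|\frac1n\sum_tx_tx_t^\top-\Sigma\|_{\max}\le R/\sqrt n$;*
3. *every $k\times k$ submatrix of the $n\times d$ data matrix has operator norm at most $R\sqrt k$.*

The first two items are standard [Wai19, Lemma 6.26]. For the third, each bilinear form of a submatrix in unit vectors is $1$-sub-Gaussian. A union bound over submatrices and $\frac14$-nets gives failure probability at most $2(81nd)^ke^{-R^2k/8}$.

**Differential privacy.** Two datasets are *neighbors* if they differ in at most one sample. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\epsilon\Pr[\mathcal A(X')\in E]+\delta$ for all neighbors and all events $E$. We use composition, post-processing and the following mechanisms [DR14].

- For a statistic of sensitivity $\zeta$, Laplace noise of scale $\zeta/\epsilon$ gives $(\epsilon,0)$-DP in the scalar case. Gaussian noise of standard deviation $2\zeta\sqrt{\log(2/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-DP in the Euclidean case.
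- Given $N$ scores of sensitivity $\zeta$, the exponential mechanism is $(\epsilon,0)$-DP. With probability at least $1-\beta$, it selects a score within $(2\zeta/\epsilon)\log(N/\beta)$ of the maximum.

## 3 Private Doubly Sparse PCA: Algorithms

After thresholding, one sample changes the covariance estimate by a row-sparse matrix with entries $\widetilde O(1/n)$. This can move the leading eigenvector by $\widetilde O(k/(gn))$. For a sub-Gaussian sample, the $k$ terms in each row partly cancel, and the movement is only $\widetilde O(\sqrt k/(gn))$. We construct estimators that keep this cancellation when samples are replaced arbitrarily. Releasing a sparse vector then costs a further factor of about $\sqrt s/\epsilon$.

### 3.1 From stability to privacy

**Definition 1 (Ladder).** Let $f$ map datasets to $d\times d$ matrices. A *$\zeta$-ladder* for $f$ is a chain $\mathcal G_0\subseteq\dots\subseteq\mathcal G_\ell$ of sets of datasets such that:

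- for $j<\ell$, every neighbor of a member of $\mathcal G_j$ lies in $\mathcal G_{j+1}$;
- $\|f(X)-f(X')\|_F\le\zeta$ for all neighbors $X,X'\in\mathcal G_\ell$.

**Algorithm 1: Release.** The input is a dataset $X$ and a map $f$ with a $\zeta$-ladder.

1. Let $h=\min\{j:X\in\mathcal G_j\}$, with $h=\ell+1$ if $X\notin\mathcal G_\ell$. If $h+\mathrm{Lap}(2/\epsilon)>\ell/2$, return a fixed unit vector.
2. Let $q=\lceil CL\rceil$. Draw $G,N\in\mathbb R^{d\times q}$ with independent entries $G_{ij}\sim\mathcal N(0,1/q)$ and $N_{ij}\sim\mathcal N(0,1)$.
3. Set $V=f(X)G+\nu N$, where $\nu=8\zeta\sqrt L/\epsilon$.
4. Form $\widetilde V$ by keeping the $s$ rows of $V$ of largest norm and zeroing the rest. Return a leading left singular vector $\hat v$ of $\widetilde V$.

**Lemma 1.** *Algorithm 1 is $(\epsilon,\delta)$-DP. If $X\in\mathcal G_0$ and $v$ is an $s$-sparse unit vector, then with probability at least $1-\beta/2$,*
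$$\sin\angle(\hat v,v)\le C\Big(\|f(X)-vv^\top\|_F+\frac{\zeta L\sqrt s}{\epsilon}\Big).$$

*Proof.* **Privacy.** The statistic $h$ has sensitivity one. Fix neighbors $X,X'$. If either lies outside $\mathcal G_\ell$, both have $h\ge\ell$. Both runs then stop in Step 1, except with probability $e^{-\epsilon\ell/4}\le\delta$.

Otherwise, Gaussian concentration gives $\|(f(X)-f(X'))G\|_F\le2\zeta$, except with probability $e^{-q/2}\le\delta/2$. For each such $G$, Step 1 is $(\epsilon/2,0)$-private and Step 3 is $(\epsilon/2,\delta/2)$-private on this pair. Composition proves the claim.

**Utility.** Put $V_0=v(G^\top v)^\top$ and $\eta=\|f(X)-vv^\top\|_F$. With probability at least $1-\beta/2$, Step 1 does not stop, $\|G^\top v\|\ge\frac12$, $\|f(X)G-V_0\|_F\le2\eta$, and every row of $N$ has norm at most $C\sqrt L$.

Let $U$ be the union of the kept rows and the support of $v$, and let $V_U$ be $V$ with all other rows zeroed. Among matrices with at most $s$ nonzero rows, $\widetilde V$ is closest to $V_U$. Hence
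$$\|\widetilde V-V_0\|_F\le2\|V_U-V_0\|_F\le4\eta+C\nu\sqrt{sL}.$$
The best rank-one approximation of $\widetilde V$ is within twice this distance of $V_0$. Projecting onto $\hat v^\perp$ gives $\|G^\top v\|\sin\angle(\hat v,v)\le2\|\widetilde V-V_0\|_F$. ∎

In the rest of this section, $\bar x_t$ is $x_t$ with each coordinate clipped to $[-R,R]$. For a small constant $c_0\le1/80$, put
$$Z_t=\bar x_t\bar x_t^\top,\qquad Y=\frac1n\sum_tZ_t,\qquad b=\frac{2R^2}n,\qquad\tau=\frac{c_0\alpha}k.$$
Replacing one sample changes each entry of $Y$ by at most $b$. We assume
$$n\ge C\Big(\frac{k^2L}{\alpha^2}+\frac{kL^2}{\alpha\epsilon}\Big),\quad\text{so that}\quad\frac R{\sqrt n}\le\frac\tau2\quad\text{and}\quad(k+\ell+1)b\le\frac\tau4.\tag{1}$$
Constants in sample-size conditions are chosen after $C_0$ and $c_0$.

### 3.2 A polynomial-time estimator

Our first estimator thresholds $Y$ smoothly, takes the leading eigenprojector, and subtracts the excess influence of each sample.

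Let $\phi$ be the odd function with $\phi'(y)=\min\{1,(|y|/\tau-1)_+\}$. It vanishes on $[-\tau,\tau]$ and satisfies $|\phi(y)-y|\le3\tau/2$. Its derivative lies in $[0,1]$ and is $(1/\tau)$-Lipschitz. We apply $\phi$ entrywise.

Suppose that $\phi(Y)$ has a simple top eigenvalue $\lambda$ with unit eigenvector $u$, and put $P(Y)=uu^\top$. The derivative of $P$ in a symmetric direction $Z$ is
$$DP(Y)[Z]=wu^\top+uw^\top,\qquad w=(\lambda I-\phi(Y))^\dagger\,(\phi'(Y)\circ Z)\,u.\tag{2}$$
Call $Y$ *regular* if $\operatorname{gap}(\phi(Y))\ge g/2$ and each row of $Y$ has at most $k$ entries of magnitude above $3\tau/4$.

**Lemma 2.** *Let $Y$ be regular, and let $Y'$ be symmetric with $r:=\|Y'-Y\|_{\max}\le\tau/4$. Then $\|\phi(Y')-\phi(Y)\|\le kr$, and for all symmetric $Z$,*
$$\|DP(Y')[Z]-DP(Y)[Z]\|_F\le\Lambda r\|Z\|_{\max},\qquad\Lambda:=\frac{Ck}{\tau g}.$$

*Proof.* The matrices $\phi(Y),\phi(Y'),\phi'(Y),\phi'(Y')$ are all supported on the $k$-RCS pattern $\{|Y_{ij}|>3\tau/4\}$. This gives $\|\phi(Y')-\phi(Y)\|\le kr\le g/8$. For $E=\phi'(Y)\circ Z$ and $E'=\phi'(Y')\circ Z$, it also gives
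$$\|E\|,\|E'\|\le k\|Z\|_{\max},\qquad\|E'-E\|\le kr\|Z\|_{\max}/\tau.$$

Consider the circle of radius $g/4$ around $\lambda_1(\phi(Y))$. It encloses only the top eigenvalue of each of $\phi(Y)$ and $\phi(Y')$. On it, their resolvents $\mathcal R,\mathcal R'$ have norm at most $8/g$, and $\|\mathcal R'-\mathcal R\|\le64kr/g^2$. We have $DP(Y)[Z]=\frac1{2\pi i}\oint\mathcal RE\mathcal R$, and likewise for $Y'$. The difference therefore has operator norm at most
$$C\Big(\frac k{\tau g}+\frac{k^2}{g^2}\Big)r\|Z\|_{\max}.$$
Finally, $k\tau\le g$, and the difference has rank at most four by (2). ∎

Define the influences $J_t=DP(Y)[Z_t]$, and set
$$\omega=\Lambda bR^2,\qquad\kappa_j=\frac{3R^2\sqrt k}g+(j+1)\omega.$$
For $0\le j\le\ell$, let $\mathcal G_j$ be the set of datasets such that:

- **(a)** each row of $Y$ has at most $k$ entries of magnitude above $\tau/2+jb$;
- **(b)** $\operatorname{gap}(\phi(Y))\ge3g/4-2jkb$;
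- **(c)** at most $j$ indices $t$ have $\|J_t\|_F>\kappa_j$.

By (1), conditions (a) and (b) make $Y$ regular, so (c) is well defined. Set $f=0$ outside $\mathcal G_\ell$. On $\mathcal G_\ell$, set
$$f(X)=P(Y)-\frac1n\sum_t\big(J_t-\operatorname{clip}_{\kappa_\ell}(J_t)\big).\tag{3}$$

**Lemma 3 (Stability).** *The sets $\mathcal G_j$ form a $\zeta$-ladder for (3), with $\zeta=6\kappa_\ell/n$.*

*Proof.* Let $X\in\mathcal G_j$, and let $X'$ differ from $X$ in, say, the first sample. By Lemma 2, the gap changes by at most $2kb$, and $\|J'_t-J_t\|_F\le\omega$ for $t\ne1$. Hence $X'\in\mathcal G_{j+1}$ if $j<\ell$.

Now let $X,X'\in\mathcal G_\ell$. Integrating Lemma 2 along the segment from $Y$ to $Y'$ gives
$$\Big\|P(Y')-P(Y)-\tfrac1nDP(Y)[Z_1'-Z_1]\Big\|_F\le\frac{\Lambda b^2}2=\frac\omega n.$$
Also, $\|DP(Y)[Z_1']-J_1'\|_F\le\omega$. Thus $P(Y')-P(Y)$ is within $2\omega/n$ of $(J_1'-J_1)/n$. The term $t=1$ of (3) replaces these two influences by their clipped versions, which contribute at most $2\kappa_\ell/n$.

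The map $J\mapsto J-\operatorname{clip}_{\kappa_\ell}(J)$ is $1$-Lipschitz. By (c), at most $2\ell$ other indices have a nonzero term in either dataset. Therefore
$$\|f(X')-f(X)\|_F\le\frac{2\omega+2\kappa_\ell+2\ell\omega}n\le\zeta.\qquad∎$$

**Lemma 4 (Utility).** *Under Model 1, with probability at least $1-\beta/2$, we have $X\in\mathcal G_0$ and $\|f(X)-vv^\top\|_F\le6c_0\sqrt\Delta$.*

*Proof.* Let $Y^{(t)}=Y-Z_t/n$, and let $u^{(t)}$ be a unit leading eigenvector of $\phi(Y^{(t)})$. The vector $a_{ti}=(\phi'(Y^{(t)}_{ij})u^{(t)}_j)_{j\in[d]}$ is independent of $x_t$. So with probability at least $1-\beta/4$,
$$|\langle a_{ti},x_t\rangle|\le R\|a_{ti}\|\quad\text{for all }t,i.$$
Assume this event and the event of Fact 1.

Then $\bar x_t=x_t$ and $\|Y-\Sigma\|_{\max}\le\tau/2$, which gives (a) for $j=0$. The matrix $\phi(Y)-\Sigma$ is supported on the support of $\Sigma$, with entries of magnitude at most $2\tau$. Hence $\|\phi(Y)-\Sigma\|\le2c_0\alpha$. This gives (b), and Davis–Kahan gives $\|P(Y)-vv^\top\|_F\le6c_0\sqrt\Delta$.

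By Lemma 2, each $Y^{(t)}$ satisfies (a) and (b) with $j=1$, so it is regular. In particular $\phi'(Y^{(t)})$ is $k$-RCS, and
$$\|(\phi'(Y^{(t)})\circ Z_t)u^{(t)}\|^2=\sum_ix_{ti}^2\langle a_{ti},x_t\rangle^2\le R^4\sum_i\|a_{ti}\|^2\le R^4k.$$
Formula (2) now gives $\|DP(Y^{(t)})[Z_t]\|_F\le3R^2\sqrt k/g$, and Lemma 2 gives $\|J_t\|_F\le\kappa_0$. So (c) holds and $f(X)=P(Y)$. ∎

**Theorem 1.** *Algorithm 1 with the estimator (3) runs in polynomial time. It solves Problem 1 under Model 1 whenever*
$$n\ge C\Big(\frac{k^2L}{\alpha^2}+\frac{(\sqrt{ks}+ks^{1/4})L^2}{\alpha\epsilon}\Big).$$

*Proof.* Condition (1) holds. Computing $h$ and $f$ takes one eigendecomposition and $n$ evaluations of (2), so the running time is polynomial in the real-arithmetic model. Privacy follows from Lemmas 1 and 3. Substituting the parameters,
$$\frac{\zeta L\sqrt s}\epsilon\le C\sqrt\Delta\Big(\frac{\sqrt{ks}\,L^2}{\alpha\epsilon n}+\frac{k^2\sqrt s\,L^4}{c_0\alpha^2\epsilon^2n^2}\Big)\le c_0\sqrt\Delta.$$
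Lemmas 1 and 4 give $\sin\angle(\hat v,v)\le Cc_0\sqrt\Delta\le\sqrt\Delta$ with probability at least $1-\beta$. ∎

### 3.3 A sample-optimal estimator

The term $ks^{1/4}$ arises because one sample can change the influences of others. We avoid this interaction by writing thresholding as a maximum. For $y\in\mathbb R^d$, let $F(u)=\max_T\{\langle y,u_T\rangle-\tau\|u_T\|_1\}$. Then $F(u)-F(-u)$ is the inner product of $u$ with the soft-thresholding of $y$. A maximum of low-sensitivity functions has low sensitivity, so we clip *inside* the maximum.

For $i\in[d]$, define
$$\psi_i(w)=\frac1n\sum_t\bar x_{ti}\operatorname{clip}_{R\|w\|}(\langle\bar x_t,w\rangle),\qquad F_i(u)=\max_{|T|\le k}\big\{\psi_i(u_T)-\tau\|u_T\|_1\big\},$$
and let $\Psi_X(u)_i=F_i(u)-F_i(-u)$. The map $\Psi_X$ is nonlinear, but it is continuous and satisfies $\Psi_X(ru)=r\Psi_X(u)$ for all real $r$. Our estimator is
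$$f(X)=uu^\top,\quad\text{where }\|u\|=1\text{ and }\Psi_X(u)=\lambda u\text{ with }\lambda\text{ as large as possible}.\tag{4}$$
We break ties lexicographically, and set $f(X)=0$ if there is no eigenvector. This map is semialgebraic, so it and the sets defined from it below are measurable.

Write $\Sigma_i$ for the $i$-th row of $\Sigma$.

**Definition 2 (Accuracy).** A dataset is *accurate* if, for every $i$, the function $e_i(w)=\psi_i(w)-\langle\Sigma_i,w\rangle$ is $\tau$-Lipschitz in the $\ell_1$ norm on every $k$-dimensional coordinate subspace.

**Lemma 5.** *On the event of Fact 1, every dataset within Hamming distance $\ell+1$ of $X$ is accurate.*

*Proof.* All Lipschitz constants here refer to $\ell_1$. The function $\operatorname{clip}_{R\|w\|}(\langle\bar x_t,w\rangle)$ is the median of three $R$-Lipschitz functions of $w$, so it is $R$-Lipschitz. Replacing one sample thus adds at most $b$ to the Lipschitz constant of $e_i$.

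For $X$ itself,
$$e_i(w)=\langle Y_i-\Sigma_i,w\rangle-\frac1n\sum_tx_{ti}r_t(w),\qquad r_t(w)=\langle x_t,w\rangle-\operatorname{clip}_{R\|w\|}(\langle x_t,w\rangle),$$
and each $r_t$ is $2R$-Lipschitz. At any $k$-sparse $w$, fewer than $k$ of the values $r_t(w)$ are nonzero. Otherwise some $k\times k$ submatrix of the data would have norm above $R\sqrt k$.

Along a segment, a Lipschitz function has derivative zero almost everywhere on its zero set. Hence $e_i$ is $(R/\sqrt n+kb)$-Lipschitz on each $k$-dimensional coordinate subspace. The claim follows from (1). ∎

**Lemma 6.** *If $X$ is accurate, then $E_X(u):=\Psi_X(u)-\Sigma u$ is $10k\tau$-Lipschitz in the Euclidean norm. If $X,X'$ are accurate neighbors, then $\|\Psi_X(u)-\Psi_{X'}(u)\|\le2b\sqrt k\,\|u\|$ for all $u$.*

*Proof.* Fix $i$. Let $S_i$ be the support of $\Sigma_i$, and let $H=\{j:|\Sigma_{ij}|>2\tau\}$. Take a maximizer $T$ in $F_i(u)$.

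Deleting an index $j$ with $\Sigma_{ij}u_j\le0$ changes the objective by at least $-\Sigma_{ij}u_j-\tau|u_j|+\tau|u_j|\ge0$. After all such deletions, $T\subseteq S_i$. Inserting an index $j\in H$ with $\Sigma_{ij}u_j>0$ keeps $T\subseteq S_i$, so $|T|\le k$, and it changes the objective by at least $(|\Sigma_{ij}|-2\tau)|u_j|\ge0$.

Define $p(u)_j=u_j\mathbf 1\{j\in H,\ \Sigma_{ij}u_j>0\}$. We have shown that
$$F_i(u)-\langle\Sigma_i,p(u)\rangle=\max_{T\subseteq S_i\setminus H}\Big\{\langle\Sigma_i,u_T\rangle+e_i(p(u)+u_T)-\tau\|p(u)+u_T\|_1\Big\}.$$
Each $p(u)_j$ is a $1$-Lipschitz function of $u_j$. So the right side is $4\tau$-Lipschitz in the seminorm $\|u_{S_i}\|_1$. Since $p(u)-p(-u)=u_H$ and $|\Sigma_{ij}|\le2\tau$ off $H$, the coordinate $E_X(u)_i$ is $10\tau$-Lipschitz in this seminorm. The first claim follows from
$$\sum_i\|w_{S_i}\|_1^2\le k\sum_i\|w_{S_i}\|^2\le k^2\|w\|^2.$$

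For the second claim, the maxima for both datasets may be restricted to $T\subseteq S_i$. For such $T$, replacing a sample changes $\psi_i(\pm u_T)$ by at most $b\|u_{S_i}\|$. So $\Psi_X(u)_i$ changes by at most $2b\|u_{S_i}\|$. Now square and sum over $i$. ∎

**Lemma 7.** *For accurate $X$, the estimator (4) satisfies $\|f(X)-vv^\top\|_F\le20c_0\sqrt\Delta$. For accurate neighbors, $\|f(X)-f(X')\|_F\le24b\sqrt k/g$.*

*Proof.* Put $\eta=10k\tau\le g/8$, $\lambda_1=\lambda_1(\Sigma)$ and $\Pi=I-vv^\top$. Since $E_X(0)=0$, Lemma 6 gives $\|E_X(u)\|\le\eta\|u\|$.

We first show that an eigenvector exists. For $z\perp v$ with $\|z\|\le1$, let $\lambda(z)=\lambda_1+\langle v,E_X(v+z)\rangle\ge\lambda_1-2\eta$. On $v^\perp$ we have $\lambda(z)I-\Sigma\succeq(g-2\eta)I$. Hence the continuous map
$$z\mapsto(\lambda(z)I-\Sigma)|_{v^\perp}^{-1}\,\Pi E_X(v+z)$$
sends the unit ball of $v^\perp$ into itself. By Brouwer's theorem it has a fixed point, and there $\Psi_X(v+z)=\lambda(z)(v+z)$.

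By compactness, the pair $(u,\lambda)$ in (4) therefore exists, and $\lambda\ge\lambda_1-2\eta$. From $(\lambda I-\Sigma)\Pi u=\Pi E_X(u)$ we get $\|\Pi u\|\le\eta/(g-2\eta)\le1/6$. This proves the first claim. It also shows that $u$ is a multiple of $v+z$ for some $z\perp v$ with $\|z\|\le1$.

Define $\lambda',z'$ in the same way for $X'$, and let $r=E_X(v+z)-E_{X'}(v+z')$. By Lemma 6, $\|r\|\le\eta\|z-z'\|+4b\sqrt k$. Subtracting the two eigenvector equations gives
$$\lambda-\lambda'=\langle v,r\rangle,\qquad(\lambda I-\Sigma)(z-z')=\Pi r-(\lambda-\lambda')z'.$$
Thus $(g-2\eta)\|z-z'\|\le2\|r\|$, and so $\|z-z'\|\le16b\sqrt k/g$. Finally, $\|f(X)-f(X')\|_F\le\sqrt2\|z-z'\|$. ∎

**Theorem 2.** *Problem 1 can be solved under Model 1 whenever*
$$n\ge C\min\Big\{\frac{sL}{\alpha^2}+\frac{sL^2}{\alpha\epsilon},\ \frac{k^2L}{\alpha^2}+\frac{\sqrt{ks}\,L^2}{\alpha\epsilon}\Big\}.$$

*Proof.* Appendix A proves the first bound, which is the smaller one when $s\le k$. So let $s\ge k$ and assume the second bound. Then (1) holds.

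Take $f$ from (4) and $\zeta=24b\sqrt k/g$. Let $\mathcal G_j$ consist of the datasets $X$ such that $\|f(X')-f(X'')\|_F\le\zeta$ for every $X'$ within distance $\ell-j$ of $X$ and every neighbor $X''$ of $X'$. These sets do not depend on $\Sigma$, and they form a $\zeta$-ladder. So Algorithm 1 is private.

By Lemmas 5 and 7, the event of Fact 1 implies $X\in\mathcal G_0$ and $\|f(X)-vv^\top\|_F\le20c_0\sqrt\Delta$. Lemma 1 then gives, with total probability at least $1-\beta$,
$$\sin\angle(\hat v,v)\le C\sqrt\Delta\Big(c_0+\frac{\sqrt{ks}\,L^2}{\alpha\epsilon n}\Big)\le\sqrt\Delta.\qquad∎$$

## 4 Private Doubly Sparse PCA: Lower Bound

In our hard instance, half of the eigenvector records the row sums of a matrix with hidden support. We show that, until $n$ reaches about $k^2/\alpha^2$, this matrix is as expensive to handle as a dense one.

Throughout this section, $k_0\le k\le s$, $g\le1/17$ and $\Delta\le\Delta_0$. We first choose a large constant $C_1$, then a small $\Delta_0$ and a large $k_0$. Put
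$$m=\lfloor s/2\rfloor,\quad K=\lfloor k/2\rfloor,\quad\rho=10^{-3},\quad p=\frac{\rho K}m,\quad a=C_1\alpha\le g,\quad\tau=\frac aK.$$

For all large $m$, there is a $16$-regular graph on $m$ vertices whose second adjacency eigenvalue is at most $8$ [Fri08]. Let $W$ be its lazy random-walk matrix, and let $u=\mathbf 1/\sqrt m$. Then $W$ is $17$-RCS, $0\preceq W\preceq I$, $Wu=u$ and $\lambda_2(W)\le3/4$.

**Construction 1.** Let $\mathcal B$ be the set of $K$-RCS matrices in $\{0,1\}^{m\times m}$. Draw $B$ with i.i.d. Bernoulli$(p)$ entries, conditioned on $B\in\mathcal B$. Independently draw $\theta$ uniformly from $[0,1]^m$. Set
$$A=\tau\operatorname{diag}(\theta)B,\qquad\Gamma_A=\begin{pmatrix}I&A\\A^\top&I\end{pmatrix},\qquad\Sigma=\frac12\begin{pmatrix}I&A\\A^\top&I+16gW\end{pmatrix}.$$

All row and column sums of $A$ are at most $a$, so $\|A\|\le a$. By Weyl's inequality, $0\preceq\Sigma\preceq I$ and $\operatorname{gap}(\Sigma)\ge(4g-2a)/2\ge g$. Each row of $\Sigma$ has at most $K+17\le k$ nonzero entries. Hence $\mathcal N(0,\Sigma)$, padded with zero coordinates, belongs to Model 1.

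Let $p_A$ be the density of $\mathcal N(0,\Gamma_A)$, so that $p_0$ is the standard Gaussian density. From now on, $X$ consists of $n$ independent samples from $p_A$, and $\mu=2\theta-\mathbf 1$.

**Lemma 8 (Reduction).** *If Problem 1 can be solved with $n$ samples and $\beta=1/3$, then some $(\epsilon,\delta)$-DP algorithm $M(X)\in[-1,1]^m$ satisfies $\mathbb E\langle\mu,M\rangle\ge m/30$.*

*Proof.* Add independent $\mathcal N(0,\operatorname{diag}(0,16gW))$ noise to each sample, divide by $\sqrt2$, and run the PCA algorithm. This procedure is private. Choose the sign of its output so that $\langle\hat v,(0,u)\rangle\ge0$, and let $\hat v'$ be the first $m$ coordinates of $\hat v$.

Write $v=(v',v'')$. By Davis–Kahan, we may choose its sign so that $\|v-(0,u)\|\le a/g$. The top eigenvalue $\lambda$ of $2\Sigma-I$ satisfies $|\lambda-16g|\le a$ and $\lambda v'=Av''$. Hence $\|16gv'-Au\|\le2a^2/g$. When the PCA algorithm succeeds, $\|\hat v-v\|\le\sqrt{2\Delta}$, so
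$$\|16g\hat v'-Au\|\le a\big(2C_1\sqrt\Delta+23/C_1\big).$$

Let $D_i$ be the $i$-th row sum of $B$, so that $(Au)_i=a\theta_iD_i/(K\sqrt m)$. Let $\hat\theta$ be the projection of $16g\sqrt m\,\hat v'/(\rho a)$ onto $[0,1]^m$. On success,
$$\|\hat\theta-\theta\|_1\le e(B):=\frac m\rho\Big(2C_1\sqrt\Delta+\frac{23}{C_1}\Big)+\sum_i\Big|\frac{D_i}{\rho K}-1\Big|.$$

Given all other entries, $B_{ij}=1$ has probability $p$, unless its row or column already contains $K$ ones, in which case it has probability zero. Revealing entries one at a time thus couples $B$ below an i.i.d. Bernoulli$(p)$ matrix. By Markov's inequality, a given row or column contains $K$ ones with probability at most $\rho$. So $\mathbb ED_i\ge(1-2\rho)\rho K$. Comparing $D_i$ with the dominating binomial variable gives $\mathbb E|D_i/(\rho K)-1|\le(\rho K)^{-1/2}+2\rho$. By our choice of constants, $\mathbb Ee(B)\le m/100$.

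Put $M=2\hat\theta-\mathbf 1$. Success has probability at least $2/3$ for each $(\theta,B)$, so
$$\mathbb E\langle\mu,M\rangle\ge\tfrac23\mathbb E\|\mu\|^2-\tfrac13\mathbb E\|\mu\|_1-2\mathbb Ee(B)\ge\frac{2m}9-\frac m6-\frac m{50}\ge\frac m{30}.\qquad∎$$

Call a distribution on $\mathcal B$ *diffuse* if each entry equals $1$ with probability at most $3p$, conditionally on all other entries.

**Lemma 9 (The support stays hidden).** *Suppose that*
$$\log m\le n\le\frac{c_1}{\tau^2\log m}\tag{5}$$
*for a small constant $c_1$. For each $j\le n$, the posterior of $B$ given $(\theta,x_1,\dots,x_j)$ is diffuse with probability at least $1-m^{-2}$.*

*Proof.* Let $S=\sum_{t\le j}x_tx_t^\top$. By Bernstein's inequality, with probability at least $1-m^{-2}$,
$$\|S-jI\|_{\max}\le n\tau+C\sqrt{n\log m}.$$
Fix such data. Consider any $A$ with entries in $[0,\tau]$ and row and column sums at most $a$. The derivative of the log-likelihood with respect to an entry of $A$ is an entry of $\Gamma_A^{-1}(S-j\Gamma_A)\Gamma_A^{-1}$. By the Neumann series, the rows of $\Gamma_A^{-1}$ have $\ell_1$ norm at most $2$.

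So flipping one entry of any matrix in $\mathcal B$, while staying in $\mathcal B$, changes the log-likelihood by at most
$$4\tau\big(2n\tau+C\sqrt{n\log m}\big)\le1.$$
The conditional posterior odds of a one are therefore at most $ep/(1-p)\le3p$. ∎

For $z\in\mathbb R^m$, write $\partial_z=\sum_iz_i\,\partial/\partial\theta_i$. The Gaussian Fisher information in this direction is at most $4\|\tau\operatorname{diag}(z)B\|_F^2$. Also, $\mathrm{KL}(p_A\|p_0)=-\frac12\log\det(I-A^\top A)$. Hence, for every $B\in\mathcal B$,
$$\|\partial_zp_A\|_{L^1}\le\frac{2a\|z\|}{\sqrt K},\qquad\mathrm{KL}(p_A\|p_0)\le ma^2.\tag{6}$$
Averaging over a diffuse distribution removes the dimension from both bounds.

**Lemma 10.** *Let $\pi$ be diffuse, $\theta\in[0,1]^m$ and $\|z\|_\infty\le1$. Then*
$$\|\mathbb E_{B\sim\pi}\,\partial_zp_A\|_{L^1}\le2a,\qquad\mathrm{KL}(\mathbb E_{B\sim\pi}\,p_A\,\|\,p_0)\le2a^2.$$

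*Proof.* A Gaussian integral gives
$$\Phi(A,A'):=\int\frac{p_Ap_{A'}}{p_0}=\det(I-A'^\top A)^{-1}=\exp\Big(\sum_{j\ge1}\frac{\operatorname{tr}(A'^\top A)^j}j\Big).$$
So $\Phi=1+\sum_{j\ge1}\Phi_j$, where $\Phi_j$ is a polynomial with nonnegative coefficients, homogeneous of degree $j$ in each argument.

Let $B,B'$ be independent draws from $\pi$. Both $A$ and $\partial_zA$ are bounded entrywise in absolute value by $\tau B$. Expanding the squares, we see that both $\chi^2(\mathbb E_\pi p_A\|p_0)$ and $\int(\mathbb E_\pi\partial_zp_A)^2/p_0$ are at most
$$\mathbb E\sum_{j\ge1}j^2\Phi_j(\tau B,\tau B')\le\mathbb E\det(I-4\tau^2B'^\top B)^{-1}-1,\tag{7}$$
where we used $j^2\le4^j$.

To bound (7), fix $B'$ and reveal the rows $b_1,\dots,b_m$ of $B$ in order. Let $H_i=4\tau^2\sum_{j\le i}b_j'b_j^\top$. This matrix is nonnegative, with column sums at most $4a^2\le\frac12$. By the matrix determinant lemma,
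$$\frac{\det(I-H_i)}{\det(I-H_{i-1})}=1-\langle b_i,r_i\rangle,\qquad r_i=4\tau^2(I-H_{i-1})^{-1}b_i'.$$
The vector $r_i$ is nonnegative and is determined by $B'$ and the earlier rows. It satisfies $\|r_i\|_1\le8\tau^2K\le\frac12$. Since $\pi$ is diffuse,
$$\mathbb E\Big[\frac1{1-\langle b_i,r_i\rangle}\ \Big|\ B',b_1,\dots,b_{i-1}\Big]\le1+6p\|r_i\|_1\le1+\frac{48\rho a^2}m\le1+\frac{a^2}m.$$
Iterating over $i$ bounds (7) by $e^{a^2}-1\le2a^2$. The claims follow from Cauchy–Schwarz and $\mathrm{KL}\le\chi^2$. ∎

An algorithm sees $B$ only through its samples. The fingerprinting argument may therefore average the score over the posterior before taking absolute values.

**Lemma 11 (Posterior-averaged fingerprinting).** *Let $M(X)\in[-1,1]^m$ be $(\epsilon,\delta)$-DP with $\delta\le\epsilon/s$. Let $\pi$ be the posterior of $B$ given $\theta$ and $n-1$ samples, and put $V=\sup_{\|z\|_\infty\le1}\|\mathbb E_\pi\partial_zp_A\|_{L^1}$. Then*
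$$\mathbb E\langle\mu,M\rangle\le2n\epsilon(\mathbb EV+a).$$

*Proof.* Integration by parts in each $\theta_i$ gives
$$\mathbb E\langle\mu,M\rangle=\sum_i\mathbb E\Big[\theta_i(1-\theta_i)\frac{\partial}{\partial\theta_i}\mathbb E[M_i\mid\theta,B]\Big].$$
Differentiating the product density produces one term for each sample $t$. In that term, condition on $\theta$ and the other samples $X_{-t}$, and let $\pi$ be the resulting posterior. The term becomes
$$\mathbb E\int\langle\bar M(X_{-t},x),h(x)\rangle\,dx,\qquad h_i(x)=\theta_i(1-\theta_i)\,\mathbb E_{B\sim\pi}\frac{\partial p_A(x)}{\partial\theta_i},$$
where $\bar M$ is the mean of $M$ over its internal randomness.

Let $M'$ be the output on the dataset $(X_{-t},0)$. Since $\int h=0$, we may subtract $\mathbb EM'$ from $\bar M$ inside the integral. Fix $x$, and apply the DP inequality to the positive and negative parts of $\langle M,h(x)\rangle$. Both are bounded by $\|h(x)\|_1$, so
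$$\langle\bar M(X_{-t},x)-\mathbb EM',h(x)\rangle\le2\epsilon\,\mathbb E|\langle M',h(x)\rangle|+2\delta\|h(x)\|_1.$$
The law of $M'$ does not depend on $x$, so the first term integrates to at most $2\epsilon V$. By (6), the second integrates to at most $4\delta am\le2\epsilon a$. Summing over $t$ proves the claim. ∎

**Theorem 3.** *There are universal constants $k_0,\Delta_0,c>0$ such that the following holds. Let $k,s\ge k_0$, $g\le1/17$, $\Delta\le\Delta_0$ and $\delta\le\epsilon/s$. Any algorithm that solves Problem 1 with $\beta=1/3$ for all Gaussian distributions in Model 1 requires*
$$n\ge c\min\Big\{\frac s{\alpha^2}+\frac s{\alpha\epsilon},\ \frac{k^2}{\alpha^2\log s}+\frac{\sqrt{ks}}{\alpha\epsilon}\Big\}.$$

*Proof.* We may assume $k\le s$. Indeed, the model grows with $k$, and the minimum equals its first branch for all $k\ge s$. Take $M$ from Lemma 8. By Lemma 11,
$$m/30\le2n\epsilon(\mathbb EV+a).\tag{8}$$
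By (6), we always have $V\le2a\sqrt{m/K}$. Hence $n\ge\sqrt{mK}/(180a\epsilon)$, which exceeds $\log m$. If also $n>c_1/(\tau^2\log m)$, these two bounds together give the second branch.

Otherwise (5) holds. Lemmas 9 and 10, with (6) on the exceptional event, give $\mathbb EV\le4a$. So (8) yields
$$n\ge\frac m{300a\epsilon}.$$

Next, let $\pi_j$ be the posterior of $B$ given $(\theta,x_1,\dots,x_j)$. The chain rule for mutual information and the same lemmas give
$$I(\theta;M)\le I(\theta;X)\le\sum_{j=0}^{n-1}\mathbb E\,\mathrm{KL}(\mathbb E_{\pi_j}p_A\,\|\,p_0)\le n\Big(2a^2+\frac{a^2}m\Big)\le3na^2.$$
Under the product of the marginal laws of $\theta$ and $M$, the variable $\langle\mu,M\rangle$ is centered and $\sqrt m$-sub-Gaussian. The Donsker–Varadhan inequality therefore gives $\mathbb E\langle\mu,M\rangle\le\sqrt{2mI(\theta;M)}$ [XR17, Lemma 1]. Hence
$$n\ge\frac m{5400a^2}.$$
The last two lower bounds on $n$ give the first branch. ∎

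**Remark.** In the range of Theorem 3, the sample complexity lies between $cN^\star/\log s$ and $CL^2N^\star$. For $s<k^2$, we do not claim that $N^\star$ is attainable in polynomial time. Sparse PCA faces computational barriers in related regimes even without privacy [BR13].

## Appendix A: A Localized Exponential Mechanism

We prove the first bound of Theorem 2. The algorithm is $(\epsilon,0)$-DP and does not use the sparsity of $\Sigma$.

Let $\mathcal Q$ be a $(1/n)$-net, in Frobenius norm, of the projectors onto $s$-sparse unit vectors, with $\log|\mathcal Q|\le CsL$. Start from any $Q_0\in\mathcal Q$, and let $r_j=2^{1-j}$. While $r_j>\sqrt\Delta$, take a fresh batch of
$$n_j=\Big\lceil C\Big(\frac{sL}{g^2r_j^2}+\frac{sL^2}{gr_j\epsilon}\Big)\Big\rceil$$
samples. Select $Q_{j+1}$ by the exponential mechanism from $\{Q\in\mathcal Q:\|Q-Q_j\|_F\le2r_j\}$. The score of $Q$ is the batch average of $\operatorname{clip}_{2R^2r_j}(x^\top(Q-Q_j)x)$. Output a unit vector in the range of the last projector. The batch sizes grow geometrically, so their sum is $O(sL/\alpha^2+sL^2/(\alpha\epsilon))$.

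**Privacy.** Each score has sensitivity $4R^2r_j/n_j$, and each sample is used in only one round.

**Utility.** Let $P=vv^\top$. We show by induction that $\|Q_j-P\|_F\le r_j$. This is clear for $j=0$.

For a candidate $Q$, the difference $Q-Q_j$ has the form $\lambda(yy^\top-zz^\top)$, with unit vectors $y,z$ and $|\lambda|\le2r_j$. By sub-Gaussianity, $x^\top(Q-Q_j)x$ has second moment at most $Cr_j^2$, and clipping changes its mean by at most $r_j/n$. Put
$$\xi_j=Cr_j\Big(\sqrt{\frac{sL}{n_j}}+\frac{sL^2}{\epsilon n_j}\Big).$$
With probability at least $1-\beta/n$, two things hold. By Bernstein's inequality and a union bound, every score is within $\xi_j$ of $\langle\Sigma,Q-Q_j\rangle$. Also, the exponential mechanism loses at most $\xi_j$.

The net point $Q^*$ nearest to $P$ is a candidate, and $\langle\Sigma,P-Q^*\rangle\le n^{-2}\le\xi_j$. The eigengap and the choice of $n_j$ then give
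$$\frac g2\|Q_{j+1}-P\|_F^2\le\langle\Sigma,P-Q_{j+1}\rangle\le4\xi_j\le\frac{gr_j^2}8.$$
This completes the induction. There are at most $n$ rounds, so with probability at least $1-\beta$ the last projector is within $\sqrt\Delta$ of $P$. Hence $\sin^2\angle(\hat v,v)\le\Delta$. ∎
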